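# The Expressivity of Spending Constraints and the Cost of Weak Gross Substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spending constraint utilities were proposed by Vazirani as a compromise between linear utilities, which are tractable, and concave utilities, which are expressive. We ask what this compromise costs. A buyer with a concave utility function submits a spending constraint bid before prices are known. What fraction of her optimal utility can she guarantee at all prices?

For separable piecewise-linear concave (SPLC) utilities on $n$ goods, the worst-case answer is $1/n$, which an equal split of the budget already achieves. If each price is known within a factor $R$, the answer is $\Theta(R^{-1/4})$ for one bid, and $\Theta(\log\log R/\log R)$ if the budget may be divided among several bids.

A small change removes almost all of this loss. If spending limits are indexed to the buyer's bang per buck, every SPLC buyer can guarantee $3/4$ at all prices. No demand satisfying weak gross substitutability does better in the worst case. Indexed bids retain weak gross substitutability and have unique, rational equilibrium prices, computable in polynomial time.

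Beyond separability, we show that a weak gross substitutes demand with the optimal guarantee $3/4$ exists whenever goods are substitutes and normal for the buyer in the absence of a budget. This covers all generalized network utilities. Without normality we obtain $2/3$.

**Key words:** Market equilibrium, Fisher's model, spending constraint utilities, concave utilities, weak gross substitutability, bidding languages.

**MSC Classification Codes:** 91B24, 91B42, 91B50.

## 1 Introduction

A market that computes its own prices must give buyers a language for stating their preferences. Concave utility functions are a natural choice, but in Fisher's model equilibria are PPAD-hard to compute even for separable piecewise-linear concave (SPLC) utilities [6, 16]. Vazirani [15] offered an alternative in which the buyer lists rates for the goods, together with a limit on the money to be spent at each rate. These *spending constraint utilities* satisfy *weak gross substitutability*: when some prices go up, the demand for the remaining goods does not go down. He showed that their equilibrium prices are unique, rational and computable in polynomial time. A convex program [4] and a strongly polynomial algorithm [17] followed.

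The expressivity of this language is argued in [15] by example. Here we measure it. Suppose the buyer's true utility is concave, and the market spends her budget according to her bid. The *fidelity* of the bid is the worst ratio, over price vectors, between the true utility of what she receives and the best true utility she could afford. We ask how high a fidelity spending constraints can reach, and how much of the loss is forced by weak gross substitutability itself.

For SPLC buyers the two answers are far apart. Spending constraints guarantee only $1/n$, and only $\Theta(R^{-1/4})$ even when each price is known within a factor $R$. Weak gross substitutability costs exactly a quarter of the utility. Moreover, fidelity $3/4$ is attained by a variant of spending constraints, which we call *indexed bids*, and this variant keeps the properties of [15] listed above.

The constant $3/4$ does not depend on separability. A budget generally destroys substitutability, since a buyer who keeps buying a good as its price rises has less to spend on the others. We show that substitutability can always be restored at a bounded cost. If goods are substitutes for the buyer when she has no budget, then some weak gross substitutes demand has fidelity $2/3$. If goods are also normal, some such demand has fidelity $3/4$. These two results assert existence; our claim of polynomial running time is for the SPLC case.

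### 1.1 Comparison with earlier work

The closest work is that of Garg, Tao and Végh [9]. They study the *Gale demand*, which maximizes $e\log u(x)-p\cdot x$ for a buyer with utility $u$ and budget $e$. For all concave utilities, it yields equilibria in which each buyer gets half of her optimal utility. They also show that it has a substitutes property for separable utilities and for generalized network utilities. In our terms, it has fidelity $1/2$, and it may leave money unspent. For both classes we raise $1/2$ to $3/4$ while spending the entire budget, and we show that $3/4$ is optimal. For SPLC markets this gives a $4/3$-demand-approximate equilibrium, in the sense of [9], in polynomial time.

Dobzinski, Feige, Feldman and Paes Leme [8] ask how well gross substitutes valuations on indivisible items approximate the *values* of submodular functions. Our question concerns the *choices* of a buyer with a budget. Kawase and Iwasaki [11] design substitutable choice functions for matching with budgets, allowing budgets to be exceeded.

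Two ideas used below come from elsewhere. Scaling all payments by one parameter until a budget is met is familiar from budget feasible mechanisms [13, 1]. Dividing a function among its arguments by integrating its gradient along a ray is the method of Aumann and Shapley [2].

### 1.2 An application to the adwords market

A florist has a budget of \$100. Each of the first 100 clicks on "roses" gives her utility 3, and each of the first 300 clicks on "tulips" gives her utility 1. Thus each keyword is worth 300 in total. Her indexed bid says: at a cutoff of $t$ dollars per unit of utility, spend $100t$ on each keyword that beats the cutoff. The market chooses $t$ so that her budget is spent.

At prices of \$0.30 and \$0.40 per click, $t=1/2$. She spends \$50 on each keyword and gets utility 425, against an optimum of 475. If both prices rise tenfold, then $t=1$ and she spends everything on roses, which is optimal. A bid with fixed limits and no utility for money would divide her budget in the same way in both cases.

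### 1.3 Overview of ideas

Fixed limits fail because the money needed to satiate a buyer depends on the price level, whereas the ranking of her segments does not. The obvious repair is to make the limit on a good proportional to its price, but this gives back SPLC utilities and loses substitutability. We make the limit proportional to the buyer's own cutoff instead. She then overpays for cheap goods and underbuys expensive ones, and the coefficient $1/3$ balances these errors.

A non-separable utility has no segments on which to place limits. In that case we consider the bundles the buyer would choose without a budget as all prices are scaled up, and we let her buy their integral. Substitutability holds term by term. The cost of the integral is her surplus, which falls as prices rise. Concavity then reduces the analysis of fidelity to an inequality in one variable.

## 2 Fisher's model, bids and fidelity

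There are $n$ divisible goods, and price vectors $p$ are strictly positive. A buyer has a budget $e>0$ and a *utility function* $u:\mathbf R^n_+\to\mathbf R_+$. We assume that $u$ is continuous, concave, nondecreasing and not identically zero, with $u(0)=0$. Unspent money has no true utility. Let
$$\mathrm{OPT}(p)=\max\{u(x): x\ge 0,\ p\cdot x\le e\}.$$

A *spending rule* assigns to each $p$ a vector $b(p)\ge0$ with $\sum_j b_j(p)\le e$. It is *exhaustive* if equality always holds. It satisfies *weak gross substitutability* (WGS) if
$$p\le p' \text{ and } p_j=p'_j\quad\Longrightarrow\quad b_j(p)\le b_j(p').$$
Its *fidelity* on a set of price vectors is the infimum over that set of
$$\frac{u\big(b_1(p)/p_1,\dots,b_n(p)/p_n\big)}{\mathrm{OPT}(p)}.$$
If no set is named, all price vectors are meant. Knowing each price within a factor $R$ amounts, after a change of units, to restricting prices to $[1,R]^n$.

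**Fixed bids.** A *fixed bid* is a spending constraint step utility function of [15]. It is a finite list of *segments*, each with a good, a rate and a value. Money may be one of the goods, with price 1. The *bang per buck* of a segment is its rate divided by the price of its good. The budget is spent on segments in decreasing order of bang per buck, each receiving at most its value, and any remainder is kept. Our guarantees for fixed bids hold however ties are broken. Our impossibility results hold for every fixed order of breaking ties.

**Theorem 1** *For SPLC buyers, the worst-case value of the best attainable fidelity is as follows.*

1. *With $n$ goods and unrestricted prices it is $1/n$, even if the budget may be divided among several fixed bids.*
2. *On $[1,R]^n$, with $n$ arbitrary and one fixed bid, it lies between $\frac1{16}R^{-1/4}$ and $3R^{-1/4}$.*
3. *On $[1,R]^n$, with $n$ arbitrary and the budget divided among any number of fixed bids, it is $\Theta(\log\log R/\log R)$ as $R\to\infty$.*

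**Indexed bids.** An *indexed bid* is a nonempty finite list of segments $s$. Each has a good $j(s)\in\{1,\dots,n\}$, a rate $a_s>0$ and a *coefficient* $c_s\in(0,\infty]$. Write $r_s=p_{j(s)}/a_s$ for the reciprocal of its bang per buck. A vector $(b_s)$ with sum $e$ is an *optimal spending* at $p$ if, for some *level* $t>0$ and all $s$,
$$0\le b_s\le c_st,\qquad r_s<t\Rightarrow b_s=c_st,\qquad r_s>t\Rightarrow b_s=0. \tag{1}$$
Thus the buyer follows the fixed bid with values $c_st$, and $1/t$ is her cutoff bang per buck.

An SPLC utility is described by its *pieces* of positive slope. Piece $s$ has a good $j(s)$, a slope $a_s$, a length $\ell_s\in(0,\infty]$ and a *worth* $w_s=a_s\ell_s$. The *canonical bid* of the utility has one segment per piece, with rate $a_s$ and coefficient $w_s/3$.

**Theorem 2** *Every indexed bid, with ties broken in a fixed order, defines an exhaustive WGS spending rule. The canonical bid of an SPLC buyer has fidelity at least $3/4$, however ties are broken. There is an SPLC buyer with two goods for whom no WGS spending rule has fidelity above $3/4$.*

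Now let several buyers submit indexed bids, with one unit of each good for sale. Goods on which nobody bids are withdrawn. An *equilibrium* consists of prices and optimal spendings such that the money spent on each good equals its price.

**Theorem 3** *A market of indexed bids with rational data has unique equilibrium prices. They are rational, and an equilibrium can be computed in polynomial time. An SPLC buyer who submits her canonical bid receives at least $3/4$ of her optimal utility at these prices. She cannot gain more than a factor $8/3$ by submitting another indexed bid with the same budget.*

**Substitutes without a budget.** If a unit of utility is worth $t>0$ dollars and there is no budget, the buyer's *surplus* is
$$\Pi(p,t)=\sup_{x\ge0}\,\{t\,u(x)-p\cdot x\}\in[0,\infty].$$
Recall that $f$ is *submodular* if $f(y\vee y')+f(y\wedge y')\le f(y)+f(y')$, where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. We call $u$ a *substitutes utility* if $\Pi$ is submodular in $p$; this is the usual condition for divisible goods [12]. We call $u$ a *normal substitutes utility* if $\Pi$ is submodular in $(p,t)$. When the maximizer $x$ is unique, the first condition says that $x_j$ is nondecreasing in the other prices. The second adds that $x_j$ is nondecreasing in $t$.

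**Theorem 4** *For every budget, a normal substitutes utility has an exhaustive WGS spending rule of fidelity at least $3/4$, and this constant is optimal for the class. A substitutes utility has such a rule of fidelity at least $2/3$.*

The four theorems are proved in Sections 3, 4, 5 and 6, respectively.

We will use two facts about an SPLC buyer, whose problem is a fractional knapsack over her pieces. As above, $r_s=p_{j(s)}/a_s$. First, if we earmark $y_s$ dollars for piece $s$ out of the money spent on its good, using no dollar twice, then
$$\text{her utility}\ \ge\ \sum_s\min\{w_s,\ y_s/r_s\}. \tag{2}$$
Second, weak duality gives, for every $\sigma>0$,
$$\mathrm{OPT}(p)\ \le\ \frac e\sigma+\sum_{s:\,r_s<\sigma}w_s\Big(1-\frac{r_s}\sigma\Big). \tag{3}$$
For a set $G$ of pieces, $w(G)$ denotes its total worth. Sums over sets of goods are written in the same way.

## 3 The expressivity of fixed spending limits

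Deleting the money segments of a fixed bid can only increase the spending on each good. If the remaining values sum to less than the budget, so can scaling them up to the budget. In proving impossibility we may therefore assume that the whole budget is spent on goods. The spending is then unchanged when all prices are multiplied by a constant.

### 3.1 Several bids

**Lemma 5** *For each $n$ and $K>1$ there is an SPLC buyer for whom every division of the budget among fixed bids has fidelity at most $1/n+2/(K-1)$ on $[1,K^{2n-2}]^n$.*

**Proof :** Let $e=1$ and $u(x)=\sum_jK^j\min\{x_j,1\}$. For $1\le k\le n$, let $p^k_j=K^{2(j-k)}$. Each price varies by a factor of $K^{2n-2}$, so after a change of units these vectors lie in the stated box. They are proportional, so the bids produce the same total spending $b$ at all of them.

Choose $k$ with $b_k\le1/n$. At $p^k$ we have $\mathrm{OPT}\ge K^k$. Good $k$ yields utility at most $K^k/n$. The goods $j<k$ together yield at most $K^k/(K-1)$. The goods $j>k$ yield at most $K^{k-1}$ per dollar. Adding these bounds gives the lemma. △

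The bid with one segment of value $e/n$ on each good buys at least $1/n$ times any affordable bundle. By concavity, its fidelity is at least $1/n$. Letting $K\to\infty$ in Lemma 5 now proves part 1 of Theorem 1.

For prices in $[1,R]^n$ the buyer cannot afford more than $e$ units of any good. In the constructions below we may therefore assume that all pieces have finite length.

**Lemma 6** *If $m\ge2$ is an integer with $m^m\ge R$, then every SPLC buyer can attain fidelity $1/(2m)$ on $[1,R]^n$ using $m$ fixed bids.*

**Proof :** Let $\sigma_0=2e/\mathrm{OPT}(\mathbf 1)$ and $t_k=m^k\sigma_0$, for $1\le k\le m$. Bid $k$ has budget $e/m$. For each piece $s$, it has a segment of rate $a_s$ and value $t_kw_s/m$.

Given $p$, let $\sigma=2e/\mathrm{OPT}(p)$ and $G=\{s:r_s<\sigma\}$. By (3), $w(G)\ge\mathrm{OPT}(p)/2$. By monotonicity and concavity, $\sigma_0\le\sigma\le R\sigma_0$. Hence some $k$ satisfies $t_k/m\le\sigma\le t_k$.

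If bid $k$ fills all segments of $G$, then (2) gives utility at least $w(G)/m$. Otherwise it spends its whole budget on $G$, with at most $\sigma w_s$ on piece $s$, and (2) gives at least $e/(m\sigma)$. Both quantities are at least $\mathrm{OPT}(p)/(2m)$. △

With $K=n+1$, Lemma 5 gives the upper bound $3/n$ whenever $(n+1)^{2n-2}\le R$. Together with Lemma 6, this proves part 3.

### 3.2 A single bid

The next two lemmas prove part 2.

**Lemma 7** *For each $R\ge1$ there is an SPLC buyer for whom every fixed bid has fidelity at most $3R^{-1/4}$ on $[1,R]^n$.*

**Proof :** Let $\Delta=R^{1/4}/3$; we may assume $\Delta>1$. Let $e=R/(2\Delta)$ and $u(x)=\sum_j\min\{x_j,1\}$, with $n$ large. Suppose some bid has fidelity at least $1/\Delta$.

Define the *rank* of a segment to be the pair consisting of its bang per buck and its tie-breaking priority, compared lexicographically. Let $b^0$ be the spending at prices $R\mathbf 1$. Let $s_0$ be the last segment to receive money there, and let $\kappa$ be its rank there. At any prices, call a segment *high* if its rank is at least $\kappa$. Whenever the high segments have total value at least $e$, only they receive money.

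Lower the price of one good $j$ from $R$ to $e$. Only high segments receive money. Now $\mathrm{OPT}\ge1$, and the other goods yield at most $e/R=1/(2\Delta)$. So at least $e/(2\Delta)$ dollars must be spent on $j$. Thus, for every good, its high segments at price $e$ have total value at least $e/(2\Delta)$.

Since $n$ is large, there is a set $T$ of $\lceil e/(2\Delta)\rceil$ goods that avoids the good of $s_0$ and has $b^0(T)\le1$. Let $S$ be a set of $\lceil2\Delta\rceil$ other goods. Set prices to $e$ on $S$, $R$ on $T$, and $eR$ elsewhere. The high segments of $S$ have total value at least $e$, so again only high segments receive money. The high segments of $T$ were all filled at $R\mathbf 1$. Hence at most one dollar is spent on $T$.

Divide all prices by $e$, which does not change the spending. The new prices are $1$, $2\Delta$ and $R$, so they lie in the box. Spending on $T$ alone shows that $\mathrm{OPT}\ge e/(2\Delta)=R/(4\Delta^2)$. The bid obtains at most
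$$|S|+\frac1{2\Delta}+\frac eR\le4\Delta.$$
Fidelity $1/\Delta$ therefore requires $R\le16\Delta^4$, whereas $R=81\Delta^4$. △

**Lemma 8** *Every SPLC buyer has a fixed bid of fidelity at least $\frac1{16}R^{-1/4}$ on $[1,R]^n$.*

**Proof :** Let $\Delta=R^{1/4}$. Scale money and goods together so that $e=1$, and scale $u$ so that $\mathrm{OPT}(R\mathbf 1)=1/R$. Call a piece *steep* if $a_s>1$, and *flat* otherwise. The steep pieces have total worth at most $1/R$, for otherwise they would yield more than $1/R$ at prices $R\mathbf 1$. Flat pieces have $r_s\ge1$ throughout the box.

Let $b^0$, with sum 1, be a spending that attains the optimum at $R\mathbf 1$. The bid has the following segments.

- For each good $j$, a segment of rate $2R$ and value $b^0_j/2$.
- For each flat piece $s$, a *first copy*, of rate $a_s$ and value $w_s$.
- For each flat piece $s$, a *second copy*, of rate $a_s/\Delta$ and value $\Delta^2w_s$.

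Fix $p$ in the box and write $\mathrm{OPT}=\mathrm{OPT}(p)$. The segments of rate $2R$ are filled first. They use half a dollar and yield at least $1/(2R)$, which suffices if $\mathrm{OPT}\le4\Delta/R$.

Otherwise, let $\sigma=4/\mathrm{OPT}<\Delta^3$, and let $G$ be the set of flat pieces with $r_s<\sigma$. The steep pieces are worth less than $\mathrm{OPT}/4$, so (3) gives $w(G)\ge\mathrm{OPT}/2$. We apply (2) in two cases.

*Case 1: $\sigma<\Delta$.* Every second copy has bang per buck at most $1/\Delta$, so the first copies of $G$ precede all other copies. If they are all filled, the utility is at least $w(G)/\sigma\ge\mathrm{OPT}/(2\Delta)$. If not, they absorb half a dollar, and the utility is at least $1/(2\sigma)=\mathrm{OPT}/8$.

*Case 2: $\sigma\ge\Delta$.* If the second copies of $G$ are all filled, the utility is at least $w(G)\min\{1,\Delta^2/\sigma\}\ge\mathrm{OPT}/(2\Delta)$. If not, half a dollar is spent on copies whose bang per buck exceeds $1/(\Delta\sigma)$. Such a first copy yields $1/r_s\ge1/(\Delta\sigma)$ per dollar. Such a second copy has $r_s<\sigma$, so it yields at least $1/\max\{\Delta^2,\sigma\}\ge1/(\Delta\sigma)$ per dollar. One of the two kinds receives at least a quarter of a dollar. Earmarking only this money gives utility at least $1/(4\Delta\sigma)=\mathrm{OPT}/(16\Delta)$. △

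## 4 The expressivity of indexed spending limits

The three lemmas of this section prove Theorem 2.

**Lemma 9** *At any prices an indexed bid has an optimal spending, and the level is unique. Breaking ties in a fixed order gives an exhaustive WGS spending rule.*

**Proof :** The function $t\mapsto t\sum_{r_s\le t}c_s$ is nondecreasing, right-continuous and unbounded, and it vanishes near 0. Let $t$ be the first point at which it is at least $e$. Its left limit there is $t\sum_{r_s<t}c_s\le e$. Therefore filling segments in increasing order of $r_s$, up to the limits $c_st$, satisfies (1).

Suppose $b$ and $b'$ are optimal at the same prices, with levels $t<t'$. If $b_s>0$ then $r_s\le t<t'$, so $b'_s=c_st'>b_s$. This is impossible, since both vectors sum to $e$.

Now let $p\le p'$ with $p_j=p'_j$, and let $s$ be a segment of good $j$. By the construction above, the levels satisfy $t\le t'$. If $t<t'$ and $b_s>0$, then again $b'_s=c_st'>b_s$. If $t=t'$, the limits are unchanged and the set of segments preceding $s$ can only shrink. In either case $b'_s\ge b_s$. △

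The constant $3/4$ comes from the inequality
$$\min\Big\{1,\frac\nu3\Big\}\ \ge\ \frac34\Big(\frac43-\frac1\nu\Big),\qquad 0<\nu\le\infty, \tag{4}$$
which follows from $(2\nu-3)^2\ge0$.

**Lemma 10** *Every optimal spending of the canonical bid yields utility at least $\frac34\mathrm{OPT}(p)$.*

**Proof :** Let $t$ be the level. If $r_s<t$, then $w_s$ is finite and $b_s=tw_s/3$. By (4) with $\nu=t/r_s$,
$$\min\Big\{w_s,\frac{b_s}{r_s}\Big\}\ \ge\ \frac34\Big(\frac{b_s}t+w_s\Big(1-\frac{r_s}t\Big)\Big).$$
If $r_s=t$, the left side equals $b_s/t$. If $r_s>t$, then $b_s=0$. Sum over $s$, and apply (2) and (3) with $\sigma=t$. △

**Lemma 11** *For $e=1$ and $u(x)=\min\{x_1,1\}+\min\{x_2,1\}$, every WGS spending rule has fidelity at most $3/4$.*

**Proof :** At prices $(1,1)$ some good, say the first, receives at most half a dollar. By WGS, the same holds at $(1,\varepsilon)$ for $\varepsilon<1$. There the rule obtains at most $3/2$, while $\mathrm{OPT}=2-\varepsilon$. △

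**Remark 12** *Concavity alone does not allow constant fidelity. Take $u(x)=\min_jx_j$ and $e=1$. At prices $\mathbf 1$ some good receives at most $1/n$. Lowering all other prices toward zero shows that every WGS rule has fidelity at most $1/n$.*

## 5 Uniqueness and computation of equilibrium prices

We now prove Theorem 3 by adapting known methods. Uniqueness follows the pattern of [15], and the bound on manipulation follows that of [5]. The convex program is modeled on those of [4, 7]. For ascending-price algorithms in general WGS markets, see [3].

**Lemma 13** *Let $b$ and $b'$ be optimal spendings of an indexed bid at $p$ and $p'$, and let $S=\{j:p'_j<p_j\}$. Then $b'$ spends at least as much on $S$ as $b$ does.*

**Proof :** Let the levels be $t$ and $t'$. Suppose $t\le t'$. A segment of a good in $S$ with $b_s>0$ has $r'_s<r_s\le t'$, so $b'_s=c_st'\ge b_s$.

Suppose $t>t'$. A segment of a good outside $S$ with $b'_s>0$ has $r_s\le r'_s\le t'<t$, so $b_s=c_st\ge b'_s$. Thus $b'$ spends no more outside $S$ than $b$ does, and the two totals are equal. △

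Let $p$ and $p'$ be equilibrium prices. Summing over buyers gives $p'(S)\ge p(S)$, so $S$ is empty. By symmetry, $p=p'$.

**Lemma 14** *An equilibrium exists, and a rational one can be found in polynomial time.*

**Proof :** Throughout, $i$ and $j$ denote the buyer and the good of segment $s$. In equilibrium, $b_s>0$ implies $b_s\le p_j\le a_st_i$. Hence replacing each infinite coefficient by $2a_s$ does not change the equilibria, and we do so. Let
$$M=\sum_ie_i,\qquad t_-=\min_i\frac{e_i}{\sum_{s\text{ of }i}c_s},\qquad \mu=\min_s\min\{a_s,c_s\},\qquad \delta=\mu t_-.$$
Every level is at least $t_-$. If all prices are at most $M$, every level is at most $M/\mu$, since a higher level would force the buyer to spend more than $M$. If $p_j<\delta$, all segments of $j$ are filled, so at least $\delta$ is spent on $j$.

Consider pairs $(p,b)$ in which $p\in[\delta/2,M]^n$ and $b\ge 0$ spends every budget. Map $(p,b)$ to the set of pairs $(p',b')$ such that $b'$ is optimal at $p$, and $p'_j$ is the larger of $\delta/2$ and the spending of $b$ on $j$. This correspondence has a closed graph. By Lemma 9 its values are nonempty and convex. Kakutani's theorem gives a fixed point. No price there is below $\delta$, so the fixed point is an equilibrium.

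For the algorithm, let $Q$ be the polytope of triples $(p,t,b)$ satisfying
$$0\le b_s\le c_st_i,\quad \sum_{s\text{ of }i}b_s=e_i,\quad \sum_{s\text{ of }j}b_s=p_j,\quad p_j\ge\delta,\quad t_i\le M/\mu.$$
Let $L_s=\ln(a_st_i/p_j)$, with positive and negative parts $L_s^+$ and $L_s^-$. Define
$$\Gamma=\sum_s\big[(c_st_i-b_s)L_s^++b_sL_s^-\big].$$
On $Q$ this function is nonnegative, and by (1) it vanishes exactly at equilibria. Using the equations of $Q$,
$$\Gamma=\sum_sc_s(t_iL_s)^+-\sum_sb_s\ln a_s-\sum_ie_i\ln t_i+\sum_jp_j\ln p_j.$$
Since $t\ln(at/p)$ is jointly convex in $(t,p)$, $\Gamma$ is convex. Its Lipschitz constant on $Q$ has polynomially many bits. So for $0<\eta<1$, the ellipsoid method [10] finds a rational point of $Q$ with $\Gamma\le\eta^2$, in time polynomial in the input size and $\log(1/\eta)$.

Use this point to select two linear inequalities for each segment.

- If $c_st_i-b_s\le\eta$, select $b_s\ge c_st_i$. Otherwise $L_s\le\eta$, and we select $p_j\ge a_st_i$.
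- If $b_s\le\eta$, select $b_s\le0$. Otherwise $L_s\ge-\eta$, and we select $p_j\le a_st_i$.

Every point of $Q$ satisfying the selected inequalities is an equilibrium. Our point violates each of them by at most $(2M+1)\eta$. Consider the linear program that minimizes the largest violation over $Q$. Its optimum is a nonnegative rational whose size is polynomial in the input, independently of $\eta$. For $\eta=2^{-\mathrm{poly}}$ the optimum is therefore zero, and solving the program gives a rational equilibrium. △

The guarantee of $3/4$ in Theorem 3 is Lemma 10. Finally, suppose buyer $i$ replaces her canonical bid by another indexed bid, and prices change from $p$ to $p'$. Give withdrawn goods price zero, and let $S=\{j:p'_j<p_j\}$. Lemma 13, applied to the other buyers, gives $p'(S)\ge p(S)-e_i$. Her new bundle $x'$ contains at most one unit of each good, so
$$p\cdot x'\le p'\cdot x'+p(S)-p'(S)\le2e_i.$$
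By concavity, $u(x')\le2\,\mathrm{OPT}(p)$. This is at most $8/3$ times her original utility, which completes the proof of Theorem 3.

## 6 Buyers with non-separable utilities

### 6.1 Examples

We use the following fact of Topkis [14]: if a submodular function on a sublattice is minimized over some of its variables, and the infimum is never $-\infty$, then the result is submodular in the remaining variables.

*Separable concave utilities* are normal substitutes. Their surplus is a sum of one term per good, and in each term the quantity demanded is nondecreasing in $t$.

In a *generalized network utility* [9], the goods are sources of a network whose arcs have capacities $h_{vw}$ and gains $\gamma_{vw}$. The utility $u(x)$ is the maximum flow that can reach the sink from supplies $x$. An example is an advertiser who routes clicks to campaigns, each with its own conversion rates and a cap on its revenue. By linear programming duality,
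$$\Pi(p,t)=\min\Big\{\sum_{(v,w)}h_{vw}(\gamma_{vw}y_w-y_v)^+\ :\ y\ge0,\ y_j\le p_j\text{ for each good }j,\ y_{\rm sink}=t\Big\}.$$
Each term is submodular and the constraints define a sublattice. Hence these utilities are normal substitutes.

In an *assignment utility*, slot $k$ holds $d_k$ units of goods in total, and a unit of good $j$ placed there yields $a_{jk}$. Here $\Pi(p,t)=\sum_kd_k\max_j(ta_{jk}-p_j)^+$, which is submodular in $p$. These utilities need not be normal, since a cheap good may be displaced by a better one as $t$ grows.

### 6.2 Smoothing the surplus

Fix a substitutes utility $u$ and an integer $k\ge1$.

**Lemma 15** *There is a bounded, nonnegative, convex, nonincreasing, continuously differentiable function $\varphi$ on positive vectors such that:*

1. *$\varphi(q)\le\Pi(q,1)$.*
2. *$\varphi(q)\ge\frac k{k+1}u(x)-q\cdot x$ for all $x\in[0,k]^n$.*
3. *$\varphi(\lambda q)\to0$ as $\lambda\to\infty$.*
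4. *$F(p,t)=t\varphi(p/t)$ is submodular in $p$. If $u$ is normal, it is submodular in $(p,t)$.*

**Proof :** Let $\Pi_k$ be the surplus with $x$ restricted to $[0,k]^n$. By Lagrangian duality,
$$\Pi_k(p,t)=\inf_{p'\ge p}\Big\{\Pi(p',t)+k\sum_j(p'_j-p_j)\Big\}.$$
Hence $\Pi_k$ inherits the submodularity properties of $\Pi$.

Let $\xi_1,\dots,\xi_n$ be independent, with a smooth density supported in $[1,1+1/k]$. Set
$$\varphi(q)=\mathbf E\,\Pi_k\big((\xi_1q_1,\dots,\xi_nq_n),1\big).$$
In logarithmic coordinates this is a convolution with a smooth kernel, so $\varphi$ is smooth. Boundedness, convexity, monotonicity and submodularity survive averaging.

Part 1 holds because $\xi_j\ge1$. Part 2 follows by using the bundle $\frac k{k+1}x$. For part 3, an optimal bundle at prices at least $\lambda q$ costs at most $u(k\mathbf 1)$. It therefore tends to zero, and so does its utility. △

Define the *unbudgeted demand* and its *return* by
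$$x(q)=-\nabla\varphi(q)\ge0,\qquad U(q)=\varphi(q)+q\cdot x(q).$$
Then $\partial F/\partial p_j=-x_j(p/t)$ and $\partial F/\partial t=U(p/t)$.

**Lemma 16** *For every $q$ we have $u(x(q))\ge U(q)$, and $U(\lambda q)$ is nonincreasing in $\lambda$. Moreover, for every $\beta>0$,*
$$\varphi(q)=\int_1^\infty q\cdot x(\lambda q)\,d\lambda,\qquad \varphi(\beta q)=\beta\int_\beta^\infty\frac{U(\lambda q)}{\lambda^2}\,d\lambda. \tag{5}$$

**Proof :** By convexity, $q$ minimizes $\varphi(r)+r\cdot x(q)$ over $r>0$. By part 1 of Lemma 15, $\Pi(r,1)+r\cdot x(q)\ge U(q)$ for all $r>0$. By concave duality, the infimum of the left side is $u(x(q))$.

The function $F(q,t)$ is convex in $t$, so its derivative $U(q/t)$ is nondecreasing in $t$. The first identity follows by differentiating $\varphi(\lambda q)$ and using part 3 of Lemma 15. For the second, note that $F(q,t)\to0$ as $t\to0$. Hence $F(q,1/\beta)=\int_0^{1/\beta}U(q/t)\,dt$, and we substitute $\lambda=1/t$. △

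### 6.3 The spending rule

Let $\theta=1$ if $u$ is normal, and $\theta=0$ otherwise. At prices $p$ and level $t$, put $q=p/t$ and let the buyer purchase
$$z(p,t)=\frac13\Big(\theta\,x(q)+\int_1^\infty x(\lambda q)\,d\lambda\Big). \tag{6}$$
By (5), the cost of this bundle is
$$C(p,t)=\begin{cases}tU(q)/3&\text{if }\theta=1,\\ t\varphi(q)/3&\text{if }\theta=0.\end{cases}$$
The cost is continuous and nondecreasing in $t$, and it tends to 0 as $t\to0$. It tends to infinity with $t$, by part 2 of Lemma 15. Let $t(p)$ be the least $t$ with $C(p,t)=e$, and define
$$b_j(p)=p_j\,z_j(p,t(p)).$$

**Remark 17** *For an SPLC utility, without smoothing, piece $s$ is part of $x(\lambda q)$ as long as $\lambda<t/r_s$. If $r_s<t$, formula (6) therefore buys $\ell_st/(3r_s)$ units for this piece, at cost $tw_s/3$. This is the canonical bid.*

**Lemma 18** *The rule $b$ is exhaustive and satisfies WGS.*

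**Proof :** It is exhaustive by the choice of $t(p)$.

Since $F$ is submodular in $p$, $x_j$ is nondecreasing in the other prices. Hence so is $z_j(p,t)$.

Next, $z_j(p,t)$ is nondecreasing in $t$. For the integral term this follows from
$$\int_1^\infty x_j(\lambda p/t)\,d\lambda=t\int_{1/t}^\infty x_j(\lambda p)\,d\lambda.$$
The term $x_j(p/t)$ is present only when $F$ is submodular in $(p,t)$, and then it too is nondecreasing in $t$.

Finally, $C(p,t)$ is nonincreasing in $p$. For $\theta=0$ this is the monotonicity of $\varphi$. For $\theta=1$ it holds because joint submodularity makes $\partial F/\partial t$ nonincreasing in $p$.

Now let $p\le p'$ with $p_j=p'_j$. The last property gives $t(p)\le t(p')$. The first two then give $z_j(p,t(p))\le z_j(p',t(p'))$. △

**Lemma 19** *Suppose $k\ge e/\min_jp_j$. The rule yields utility at least $\rho\,\frac k{k+1}\mathrm{OPT}(p)$, where $\rho=3/4$ if $\theta=1$ and $\rho=2/3$ if $\theta=0$.*

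**Proof :** Let $t=t(p)$, $q=p/t$, $z=z(p,t)$ and $V(\lambda)=U(\lambda q)$. All affordable bundles lie in $[0,k]^n$. So part 2 of Lemma 15 gives, for every $\beta>0$,
$$\tfrac k{k+1}\mathrm{OPT}(p)\le\varphi(\beta q)+\beta e/t. \tag{7}$$

In each case below we compare two expressions that are linear in $V$. Since $V$ is nonnegative and nonincreasing on $[1,\infty)$, it is a mixture of the indicators of its level sets. Each nonempty level set is an interval containing 1, with some right endpoint $\nu\in[1,\infty]$. It suffices to make the comparison for these indicators.

*Case $\theta=1$.* Truncating the integral in (6) at $\lambda=3$ leaves a convex combination of the bundles $x(\lambda q)$. By monotonicity, Jensen's inequality and Lemma 16,
$$u(z)\ge\frac13\Big(V(1)+\int_1^3V(\lambda)\,d\lambda\Big).$$
Here $e/t=V(1)/3$. So (7) with $\beta=1$, together with (5), gives
$$\tfrac k{k+1}\mathrm{OPT}(p)\le\frac{V(1)}3+\int_1^\infty\frac{V(\lambda)}{\lambda^2}\,d\lambda.$$
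For an indicator, the two right sides are $\min\{1,\nu/3\}$ and $4/3-1/\nu$. The claim follows from (4).

*Case $\theta=0$.* Truncating at $\lambda=4$ gives, in the same way,
$$u(z)\ge\frac13\int_1^4V(\lambda)\,d\lambda.$$
Here $e/t=\varphi(q)/3$. So (7) with $\beta=3/2$, together with (5), gives
$$\tfrac k{k+1}\mathrm{OPT}(p)\le\frac32\int_{3/2}^\infty\frac{V(\lambda)}{\lambda^2}\,d\lambda+\frac12\int_1^\infty\frac{V(\lambda)}{\lambda^2}\,d\lambda.$$
For an indicator we must show that
$$\min\Big\{1,\frac{\nu-1}3\Big\}\ \ge\ \frac23\Big[\Big(1-\frac3{2\nu}\Big)^++\frac12\Big(1-\frac1\nu\Big)\Big].$$
If $\nu\le3/2$, the right side is $(\nu-1)/(3\nu)$, and the inequality is clear. Otherwise the right side is $1-4/(3\nu)$, and the inequality follows from $(\nu-2)^2\ge0$. △

**Proof of Theorem 4 :** Let $b^k$ be the rule constructed with parameter $k$. The exhaustive rules form a product of simplices, one for each price vector. By Tychonoff's theorem, the sequence $b^k$ has a cluster point $b$ in the product topology. Each WGS inequality is a closed condition, so by Lemma 18 it holds for $b$. For each $p$, Lemma 19 applies to all large $k$. Since $u$ is continuous, $b$ yields at least $\rho\,\mathrm{OPT}(p)$.

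The utility of Lemma 11 is separable, and hence normal substitutes. So $3/4$ cannot be improved. △

If $u$ is bounded and its unbudgeted demand is unique at all prices, no smoothing or limit is needed. One may take $\varphi=\Pi(\cdot,1)$, and (6) gives the rule explicitly.

## 7 Open Problems

For substitutes utilities that need not be normal, we have shown only that the best worst-case fidelity lies between $2/3$ and $3/4$. We do not know its value even for assignment utilities.

Our algorithm for indexed bids uses the ellipsoid method. Fixed bids have combinatorial algorithms [15, 17], and it would be useful to extend them. The new feature is that the capacities of a buyer's edges grow as her bang per buck falls. It would also be useful to have a finite bidding language that realizes (6) for generalized network utilities and has rational equilibria.

Finally, Theorem 1 treats one fixed bid and arbitrarily many. For a constant number $m\ge2$ of bids, we do not know how the best fidelity decays with $R$.
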